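\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Basin Boundaries of Full Dimension for Two Kuramoto Oscillators with Inertia and Strong Hebbian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two Kuramoto oscillators with inertia and Hebbian learning can lock with either a positive or a negative coupling strength. We ask how well one can predict this sign from the initial condition. Let $m$ be the common mass, $\alpha$ the learning enhancement factor, and $\omega$ the intrinsic-frequency difference, in units in which the learning rate is $1$. For every $m>0$, we construct a curve in the $(\alpha,\omega)$ plane on which the two saddles form a heteroclinic cycle of Shilnikov type. The curve lies over the half-line $\alpha>C(m+m^{-2})$, where $C$ is a universal constant. For a residual set of points of the curve, the common boundary of the basins of the two locked states has Hausdorff dimension $3$, which is the dimension of the phase space, and there are infinitely many stable periodic orbits. Strange attractors occur for a non-null set of parameters near the curve. The infinite multistability carries over to networks of every size in which one oscillator is detuned from the rest. By contrast, there is no chaos for any $\omega$ when $\alpha<\max\{m,1/m\}/48$. Our proofs use no numerical computations.
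\end{abstract}

\maketitle

{\bf A plastic link between two oscillators can end up excitatory or inhibitory, depending on how the oscillators start. One might expect a smooth surface to separate the two outcomes. We prove that inertia and strong learning can make the separating set as large, in dimension, as the space of initial conditions. This happens at specially tuned frequency differences. At these parameters, a single pair of oscillators also has infinitely many stable ways never to lock, and at nearby parameters it can drift chaotically.}

\section{Introduction}

Inertia and plasticity are two common additions to the Kuramoto model. Inertia lets an oscillator adjust its frequency gradually \cite{ermentrout}, and it causes hysteresis \cite{tanaka}. Hebbian plasticity lets a network store phase relations in its coupling strengths \cite{seliger,niyogi}. Ruangkriengsin and Porter \cite{RP} combined the two. With equal masses $m>0$ and with time scaled so that the learning rate is $1$, their model is
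\begin{equation}\label{network}
m\ddot\phi_i+\dot\phi_i=\omega_i+\frac1N\sum_{j\neq i}K_{ij}\sin(\phi_j-\phi_i)\,,\qquad
\dot K_{ij}=\alpha\cos(\phi_j-\phi_i)-K_{ij}\,,
\end{equation}
where $K_{ij}=K_{ji}$ and $\alpha>0$. For $N=2$, the variables $\phi=\phi_1-\phi_2\in\mathbb R/2\pi\mathbb Z$ and $k=K_{12}$ obey the \emph{transverse system}
\begin{equation}\label{pair}
\dot\phi=\gamma\,,\qquad m\dot\gamma=-\gamma+\omega-k\sin\phi\,,\qquad \dot k=\alpha\cos\phi-k\,,
\end{equation}
where $\omega=\omega_1-\omega_2\geq0$.

We use the following facts from \cite{RP}. The divergence of \eqref{pair} is $-1-1/m$, and every trajectory satisfies $\limsup|k|\leq\alpha$ and $\limsup|\gamma|\leq\omega+\alpha$. For $\alpha>2\omega$, set $b=\frac12\arcsin(2\omega/\alpha)$. There are then four equilibria. Two of them are the sink $P_1=(b,0,\alpha\cos b)$ and the saddle $P_2=(\frac\pi2-b,0,\alpha\sin b)$. The others are their images $P_3$ and $P_4$ under the symmetry $\sigma(\phi,\gamma,k)=(\phi+\pi,\gamma,-k)$. The learned coupling is positive at $P_1$ and negative at $P_3$, and such states serve as models of long-term potentiation and depression \cite{niyogi,RP}.

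How predictable is the sign that the pair learns? Let $B_+$ and $B_-$ be the basins of $P_1$ and $P_3$, and let
\[
\mathcal B=\partial B_+\cap\partial B_-\,.
\]
Within distance $\epsilon$ of $\mathcal B$, an error of size $\epsilon$ can change the outcome, so the dimension of $\mathcal B$ measures the difficulty of prediction \cite{grebogi}. We prove that, for every $m$, there are parameters $(\alpha,\omega)$ with $\dim_H\mathcal B=3$. The volume of the uncertain initial conditions in a large box then decays more slowly than every power of $\epsilon$.

The same mechanism produces infinitely many stable periodic orbits and, at other parameters, strange attractors. In \cite{RP}, computations of Lyapunov exponents led to the conclusion that the attractors of \eqref{pair} consist of equilibria and periodic orbits. Our results show that this conclusion does not hold for all parameters. They concern large $\alpha$, and we do not claim that they apply in the window that was simulated there.

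Chaos is known in several related models. It has been observed numerically for two adaptive oscillators without inertia when the two directed couplings evolve differently \cite{emelianova,juttner}, whereas a symmetric rule gives planar dynamics \cite{juttner}. It also occurs for three or more inertial oscillators with fixed couplings \cite{belykh,ashwin}. Yan et al.~\cite{yan} found numerically that basin boundaries of coupled phase oscillators approach full dimension near a volume-preserving limit. We know of no earlier proof or report of these phenomena for \eqref{pair}.

Once a suitable saddle-focus loop is available, the routes to horseshoes \cite{shilnikov}, infinitely many sinks \cite{ovsyannikov}, and strange attractors \cite{pumarino,homburg} are classical. Our main tasks are to prove that \eqref{pair} has a curve of such loops along which the eigenvalue ratio varies, and to show that both basins accumulate on sets of large dimension. For the first task, we shoot in a volume-preserving scaling limit. (See \cite{hastings} for a shooting argument in the Lorenz system.) For the second, we use the large Cantor sets of quadratic maps \cite[Ch.~6]{palis} and a Baire argument, much as Gorodetski and Kaloshin \cite{gorodetski} did in celestial mechanics.

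We construct the cycle in Section \ref{sec:cycle} and prove our main result, Theorem \ref{thm:main}, in Section \ref{sec:basins}. We rule out chaos for small $\alpha$ in Section \ref{sec:tame}, treat $N\geq3$ oscillators in Section \ref{sec:network}, and discuss open problems in Section \ref{sec:conc}. Appendix \ref{app} contains a rescaling calculation.

\section{A Heteroclinic Cycle Between the Saddles $P_2$ and $P_4$}\label{sec:cycle}

We introduce the time $s=(\alpha/m)^{1/3}t$ and write $k=m^{1/3}\alpha^{2/3}\kappa$ and $\omega=m^{1/3}\alpha^{2/3}w$. The system \eqref{pair} becomes
\begin{equation}\label{scaled}
\phi'=u\,,\qquad u'=w-\kappa\sin\phi-\delta_1u\,,\qquad \kappa'=\cos\phi-\delta_2\kappa\,,
\end{equation}
where
\[
\delta=(\delta_1,\delta_2)=\left((m^2\alpha)^{-1/3},\,(m/\alpha)^{1/3}\right).
\]
Both damping coefficients are small when $\alpha\gg m+m^{-2}$.

In this section, we lift $\phi$ to $\mathbb R$. The saddles are $S_j=\sigma^jS_0$, where $S_0=(\frac\pi2-b,0,w/\cos b)$ and $\sin2b=2\delta_2w$. Even $j$ gives $P_2$, and odd $j$ gives $P_4$. At $\delta=0$, the eigenvalues at $S_0$ are the cube roots of unity and the unstable eigenvector is $(1,1,-1)$. We call a branch of the unstable manifold of a saddle \emph{forward} if $\phi$ initially increases along it, and \emph{backward} otherwise.

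In these variables, the energy function of \cite{RP} is
\[
H=\frac{u^2}{2}-w\phi-\kappa\cos\phi+\frac{\delta_2\kappa^2}{2}\,,\qquad H'=-\delta_1u^2-(\kappa')^2\,.
\]
It strictly decreases along nonconstant trajectories, even at $\delta=0$. Moreover,
\begin{equation}\label{barrier}
H(S_j)=H(S_0)-j\pi w\,,\qquad H\geq H(S_j)\ \text{ on the plane }\phi=\phi(S_j)\,.
\end{equation}
Therefore, $\{H<H(S_1)\}$ is the disjoint union of two open, forward-invariant sets. We write $U_-$ for the one with $\phi<\phi(S_1)$ and $U_+$ for the one with $\phi>\phi(S_1)$.

\begin{proposition}\label{prop:shoot}
Let $\delta=0$ and $w\in[0,9]$. The forward branch of $S_0$ enters $U_-$, enters $U_+$, or converges to $S_1$. It enters $U_-$ for $w=0$, and it enters $U_+$ for $w=9$.
\end{proposition}

\begin{proof}
For $w=0$, we have $H(S_0)=H(S_1)$, so the branch lies in $U_-$.

Suppose that $w>0$ and that the branch enters neither set. Then $H$ is bounded and $\int\cos^2\phi\,ds\leq\pi w$. We claim that $r=(u^2+|\kappa|)^{1/2}$ is bounded.

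There are $c,r_0>0$ such that the mean of $\cos^2\phi$ over $[s,s+1/r(s)]$ is at least $c$ whenever $r(s)\geq r_0$. Otherwise, there would be times $s_n$ with $r(s_n)\to\infty$ for which $\phi(s_n+\tau/r(s_n))$ converges modulo $2\pi$, for $\tau\in[0,1]$, to a solution of $\Phi''=-K\sin\Phi$ with $\Phi'(0)^2+|K|=1$ and $\cos\Phi\equiv0$. This is impossible because $\cos\Phi\equiv0$ forces $\Phi'=K=0$.

The function $E=u^2/2-\kappa\cos\phi+2|\kappa|$ satisfies $r^2/2\leq E\leq3r^2$ and, almost everywhere, $|E'|\leq w|u|+3$. Hence $\sqrt{1+E}$ is Lipschitz in $s$. If $r$ were unbounded, there would be arbitrarily late unit intervals on which $r\geq r_0$. Covering each of them by consecutive intervals $[s,s+1/r(s)]$ shows that every tail of $\int\cos^2\phi\,ds$ is at least $c$. This contradiction proves the claim.

Because $H$ is bounded and $w>0$, the phase $\phi$ is also bounded. By LaSalle's principle, the branch converges to an equilibrium. At $\delta=0$, the only equilibria are the $S_j$, and $H(S_1)\leq H(S_j)<H(S_0)$ gives $j=1$.

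Now let $w=9$ and $x=\phi-\pi/2$, so that $u'=9-\kappa\cos x$ and $\kappa'=-\sin x$. As long as $x\leq\pi$, $u>0$, and $\kappa>0$, we have $\kappa<9$ and
\[
u'\geq\tfrac92(1-\cos x)\geq 9x^2/\pi^2\,.
\]
Integration with respect to $x$ gives
\[
u^2\geq\frac{6x^3}{\pi^2}\geq\frac{9x^3}{16}\,,\qquad 9-\kappa\leq\int_0^\pi\frac{4\,dx}{3\sqrt x}<5\,.
\]
Consequently, the branch reaches $x=\pi$ with $u^2>18$, $0<\kappa<9$, and $H>H(S_1)$.

Let $y=x-\pi$. From then on, as long as $u\geq3$ and $H\geq H(S_1)$, we have $|\kappa|\leq9+y/3$. For $y\leq2$, this gives $u'\geq-y/3$, so $u^2>18-y^2/3>16$. For $y\geq2$, the inequality $H\geq H(S_1)$ gives $u^2/2\geq9y-|\kappa|>8$. Thus $u>4$ for as long as $H\geq H(S_1)$. The branch can neither converge to $S_1$ nor enter $U_-$, so it enters $U_+$.
\end{proof}

\begin{theorem}\label{thm:cycle}
There are universal constants $C>0$ and $w_*\in(0,9)$ with the following property. For each $m>0$, there is a set $I_m$, which is the half-line $(C(m+m^{-2}),\infty)$ with finitely many points removed, and an analytic function $h_m$ on $I_m$ such that
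\[
0<h_m(\alpha)<\alpha/2\,,\qquad h_m(\alpha)\sim w_*m^{1/3}\alpha^{2/3}\quad\text{as }\alpha\to\infty\,,
\]
and the following statements hold for \eqref{pair} with $\omega=h_m(\alpha)$.
\begin{enumerate}
\item The forward branches of $P_2$ and $P_4$ form a heteroclinic cycle $\Gamma_\alpha$, around which $\phi$ increases by $2\pi$.
\item The eigenvalues at $P_2$ and $P_4$ are $\lambda>0$ and $\lambda(-\nu\pm i\theta)$, where $\theta>0$ and $\frac12<\nu<1$.
\item The function $\alpha\mapsto\nu$ is not constant on any interval.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W_-$, $W_+$, and $W_0$ be the sets of $w\in[0,9]$ for which the three alternatives in Proposition \ref{prop:shoot} hold. The sets $W_\pm$ are disjoint, nonempty, and relatively open, so $W_0$ is a nonempty compact subset of $(0,9)$.

Fix $w_0\in W_0$. Local stable and unstable manifolds depend analytically on $(w,\delta)$ near $(w_0,0)$. We follow the forward branch of $S_0$ for a fixed long time, so that it is close to $S_1$. Let $\Delta(w,\delta)$ be its signed displacement from the local stable manifold of $S_1$ in the forward unstable direction. The function $\Delta$ is analytic, and $\Delta=0$ gives a connection from $S_0$ to $S_1$. If $\Delta(w,0)$ is small and nonzero, the trajectory leaves $S_1$ close to the forward or backward branch of $S_1$, according to the sign. These branches lie in $U_+$ and $U_-$. Hence, near $w_0$, we have $w\in W_\pm$ if and only if $\pm\Delta(w,0)>0$.

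By analyticity, the set of accumulation points of $W_0$ is both open and closed in $[0,9]$. It omits $0$, so $W_0$ is finite. Some $w_*\in W_0$ therefore has $W_-$ on its left and $W_+$ on its right, and $\Delta(\cdot,0)$ has a zero of odd order there.

We apply the Weierstrass preparation theorem at $(w_*,0)$. If $C$ is large and $|\delta_1|,|\delta_2|\leq C^{-1/3}$, the zeros of $\Delta(\cdot,\delta)$ near $w_*$ are the roots of a monic polynomial $\Pi(\cdot,\delta)$ of odd degree. Its coefficients are real analytic on this closed square, and its roots tend to $w_*$ as $\delta\to0$.

For fixed $m$, we have $\delta=(m^{-2/3}\epsilon,m^{1/3}\epsilon)$ with $\epsilon=\alpha^{-1/3}$. This point lies in the square for all $\epsilon$ in the compact interval $[0,(C(m+m^{-2}))^{-1/3}]$. By Puiseux's theorem, outside a finite subset of this interval, the distinct roots of $\Pi$ are analytic in $\epsilon$ and do not collide. Let $w(\alpha)$ be the largest real root, and set $h_m(\alpha)=m^{1/3}\alpha^{2/3}w(\alpha)$. For large $C$, we have $0<h_m/\alpha=\delta_2w<1/2$. Statement 1 follows from the symmetry $\sigma$.

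For large $C$, the scaled eigenvalues are close to the cube roots of unity, so $\theta>0$ and $\nu<1$. The trace and the characteristic equation of \eqref{pair} at $P_2$ give
\begin{equation}\label{eigen}
\nu=\frac12+\frac{1+1/m}{2\lambda}\,,\qquad
(\lambda+2)\sin^2b=1-\frac{\lambda(\lambda+1)(m\lambda+1)}{\alpha}\,.
\end{equation}
The first identity completes the proof of statement 2.

If $\nu$ is constant on an interval, then so is $\lambda$. With this value of $\lambda$, the second identity extends $w=\sin b\cos b/\delta_2$ analytically to all larger $\alpha$, and the extension tends to infinity with $\alpha$. By the identity theorem, it remains a root of $\Pi$. The roots of $\Pi$ are bounded, so this is a contradiction.
\end{proof}

The range of $\alpha$ in Theorem \ref{thm:cycle} is optimal up to the value of $C$. Indeed, by \eqref{eigen}, a saddle-focus with $\nu<1$ requires $\lambda>1+1/m$, and thus
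\[
\alpha>\frac{(m+1)(m+2)(2m+1)}{m^2}>2(m+m^{-2})\,.
\]

\section{Basins and Attractors Near the Cycle}\label{sec:basins}

As in \cite{mora}, a \emph{strange attractor} of a return map is a compact invariant set whose basin has nonempty interior and which contains a dense orbit with a positive Lyapunov exponent. We call a periodic orbit \emph{stable} if its nontrivial multipliers lie inside the unit circle.

\begin{theorem}\label{thm:main}
Fix $m>0$.
\begin{enumerate}
\item For a residual set of $\alpha\in I_m$, the system \eqref{pair} with $\omega=h_m(\alpha)$ satisfies $\dim_H\mathcal B=3$ and has infinitely many stable periodic orbits in every neighborhood of $\Gamma_\alpha$.
\item Let $\alpha_0\in I_m$ and $d<3$. Every neighborhood of $(\alpha_0,h_m(\alpha_0))$ in the $(\alpha,\omega)$ plane contains a nonempty open set on which $\dim_H\mathcal B>d$. It also contains a set of positive outer Lebesgue measure on which a return map of \eqref{pair} has a strange attractor.
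\end{enumerate}
\end{theorem}

We first set up the return map along the curve $\omega=h_m(\alpha)$. Call $\alpha_0\in I_m$ \emph{regular} if $\nu(\alpha_0)$ is irrational and $\nu'(\alpha_0)\neq0$. Regular values are dense by Theorem \ref{thm:cycle}, and the eigenvalues at a regular value are nonresonant. Near a nonresonant hyperbolic equilibrium, a smooth family of vector fields can be linearized by a change of variables that is $C^r$ jointly in the variables and parameters, for any given finite $r$ \cite{ilyashenko}. For $\alpha$ near a regular $\alpha_0$, we thus have $C^5$ coordinates $(Z,z)\in\mathbb C\times\mathbb R$ near $P_2$ in which
\[
\dot Z=\lambda(-\nu+i\theta)Z\,,\qquad \dot z=\lambda z\qquad(|Z|,|z|\leq1)\,.
\]
We take the forward branch to be the positive $z$ axis.

The backward branch of $P_2$ lies in $B_+$. Indeed, by \eqref{barrier}, it stays between the planes $\phi=\phi(S_{-1})$ and $\phi=\phi(S_0)$. It is therefore bounded, and LaSalle's principle shows that it converges to $P_1$. Let $\Sigma=\{|Z|=1\}$, with coordinates $(x,z)$, where $Z=e^{ix}$ and the cycle arrives at $(0,0)$. Because $B_+$ is open,
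\begin{equation}\label{below}
\text{all points of $\Sigma$ with $z<0$ and $|z|$ sufficiently small lie in $B_+$.}
\end{equation}
Points with small $z>0$ travel to the section $\sigma\Sigma$ near $P_4$, which we identify with $\Sigma$ by symmetry. The resulting map is
\begin{equation}\label{T}
T(x,z)=G\big(e^{i(x+\chi)}z^{\nu-i\theta}\big)\,,
\end{equation}
where $G=(G_1,G_2)$ is a local $C^5$ diffeomorphism with $G(0)=0$. We choose the angle $\chi=\chi(\alpha)$ so that $G_2(Z)=A\operatorname{Re}Z+O(|Z|^2)$ with $A>0$. The map $T^2$ is a return map of \eqref{pair} itself, with no identification.

The first two parts of the next proposition are a version of the known reduction to the quadratic family \cite{homburg,palis}. The third part follows escaping orbits until they cross the stable manifold of $P_2$.

\begin{proposition}\label{prop:rescale}
Let $\alpha_0$ be regular. There are $R\geq5$ and $\ell_n\to\infty$ with the following property. For all large $n$, there is a smooth reparametrization $\alpha=\alpha_n(a)$, with $|a|\leq4$ and $\alpha_n\to\alpha_0$ uniformly, and there are $a$-dependent coordinates $(X,Y)$ on $\Sigma$ in which $T^2$ is a map $F_{n,a}:(X,Y)\mapsto(\bar X,\bar Y)$ on $D_n=[-\ell_n,\ell_n]^2$. These maps satisfy the following statements.
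\begin{enumerate}
\item The sets $D_n$, $T(D_n)$, and $T^2(D_n)$ shrink to the point $(x,z)=(0,0)$.
\item $F_{n,a}(X,Y)\to(a-X^2,0)$ in $C^3$ on compact sets of $(a,X,Y)$.
\item If $-\ell_n\leq X\leq-R$ and $|Y|\leq|X|$, then $\bar X<-X^2/2<-|\bar Y|$. If also $X=-\ell_n$, then the image point has $z<0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\alpha_0$ be regular, and write $Q_a(X)=a-X^2$ and $F=F_{n,a}$.

\emph{Step 1: Large Cantor sets.} Fix an integer $l\geq5$, and let $J=[-1,1]$. Under the substitution $X=-2\cos\tau$, the map $Q_2$ doubles $\tau$, and $J$ corresponds to $[\pi/3,2\pi/3]$. Hence the interior of $J$ contains $2^{l-2}$ disjoint closed intervals that $Q_2^l$ maps onto $J$. On these intervals,
\[
2^{l-1}<|(Q_2^l)'|=2^l\,\frac{|\sin2^l\tau|}{|\sin\tau|}<2^{l+1}\,.
\]
We fix $a\in(2,3)$ so close to $2$ that $Q_a^l$ has such intervals, with the same bounds.

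Call the graph of a $1$-Lipschitz function from $J$ to $[-1,1]$ an \emph{admissible curve}. For large $n$, each admissible curve contains $2^{l-2}$ arcs that $F^l$ maps onto admissible curves. This map stretches distances in $X$ by factors between $2^{l-1}$ and $2^{l+1}$, and the gaps between the arcs are at least some fixed $g>0$. Iteration gives a Cantor set on the curve. Its $j$th generation consists of $2^{(l-2)j}$ arcs, which are at least $g2^{-(l+1)j}$ apart. By the mass-distribution principle, its Hausdorff dimension is at least $(l-2)/(l+1)$. The $F$-orbits of its points stay in $[-4,4]\times[-1,1]$.

\emph{Step 2: Every admissible curve meets both basins.} Let
\[
V=\{X\leq5\,,\ |Y|\leq\max(1,|X|)\}\,.
\]
By Proposition \ref{prop:rescale}, $F$ maps $V\cap\{X\geq-\ell_n\}$ into $V$ for large $n$. Because $a>2$, we have $Q_a^j(0)\to-\infty$. For large $n$, the $F$-orbit of each point $(0,Y)$ with $|Y|\leq1$ therefore reaches $X<-R$, and then $X<-\ell_n$.

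Consider an admissible curve and its first iterate that is not contained in $\{X\geq-\ell_n\}$. This iterate contains an arc in $V\cap\{X\geq-\ell_n\}$ that joins an iterate of a point of the Cantor set to the line $X=-\ell_n$. Let $\mathcal C$ be the image of this arc under $F$. By parts 1 and 3 of Proposition \ref{prop:rescale} and compactness, $\mathcal C$ lies in $|x|<1$ and passes from $z>\zeta$ to $z<-\zeta$, where $\zeta>0$ does not depend on the admissible curve. For small $\zeta'>0$ and a large integer $j$, it must cross both of the compact curves
\[
\mathcal K_+=\{|x|\leq1\,,\ z=-\zeta'\}\,,\qquad
\mathcal K_-=\{|x|\leq1\,,\ x+\chi-\theta\log z=(2j+1)\pi\}\,.
\]
By \eqref{below}, $\mathcal K_+\subset B_+$. On $\mathcal K_-$, the map $G$ in \eqref{T} is evaluated at a small negative real number. Points of $\mathcal K_-$ thus arrive near $P_4$ with small negative $z$, so \eqref{below} and symmetry give $\mathcal K_-\subset B_-$. The basins are invariant, so the admissible curve meets both of them.

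\emph{Step 3: The dimension of $\mathcal B$.} Each point of a Cantor set from Step 1 lies in arbitrarily short arcs that are mapped onto admissible curves. By Step 2, it lies in $\mathcal B$. The segments $J\times\{Y\}$, with $|Y|\leq1$, and their short-time images under the flow form a two-parameter family that foliates a box. The slicing inequality \cite[Thm.~7.7]{mattila} now gives
\[
\dim_H\mathcal B\geq2+\frac{l-2}{l+1}\,.
\]
For fixed $l$, $a$, and $n$, we have used only strict $C^1$ conditions on the return map on a compact set and the inclusions of the compact sets $\mathcal K_\pm$ in the basins of two sinks. These conditions survive small changes of $(\alpha,\omega)$. The bound therefore holds on a planar neighborhood of $(\alpha_n(a),h_m(\alpha_n(a)))$. Because $l$ is arbitrary and regular values are dense, this proves the first claim in statement 2.

\emph{Step 4: Strange attractors.} We use the theorem of Mora and Viana \cite{mora}; see also \cite{viana} and \cite[Ch.~7]{palis}. It states that a smooth family of planar embeddings that is sufficiently $C^3$-close to $(a-X^2,0)$, for $a\in[1,3]$ and $(X,Y)$ in a sufficiently large fixed square, has a strange attractor for a set of $a$ of positive measure. (Dividing $X$ by $a$ gives their normalization.)

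For fixed large $n$, this applies to $F_{n,a}$ after we approximate the section and its coordinates by smooth ones. It also applies along each shifted curve $\omega=h_m(\alpha)+\epsilon$ with $|\epsilon|$ sufficiently small. By Fubini's theorem, the resulting parameters do not form a null set in the plane. This completes the proof of statement 2.

\emph{Step 5: The residual set.} For large $n$, the map $F_{n,0}$ has a hyperbolic attracting fixed point near the origin. As $n\to\infty$, the associated periodic orbit approaches the cycle and its period tends to infinity. Let $O_j$ be the set of $\alpha\in I_m$ for which there is a stable periodic orbit of period greater than $j$ in the open $1/j$-neighborhood of $\Gamma_\alpha$. This set is open, and we have just shown that it is dense. By Step 3, there is also an open dense set $O_j'\subset I_m$ on which $\dim_H\mathcal B>3-1/j$. Statement 1 holds on $\bigcap_j(O_j\cap O_j')$.
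\end{proof}

\section{Absence of Chaos for Small Learning Enhancement Factors}\label{sec:tame}

We now prove a converse for strange attractors. The method, which projects the global attractor injectively onto a surface, goes back to Smith \cite{smith}. A trajectory is \emph{recurrent} if it lies in its own forward limit set.

\begin{theorem}\label{thm:tame}
Suppose that $\alpha<\max\{m,1/m\}/48$. For every $\omega$, each recurrent trajectory of \eqref{pair} is an equilibrium or a periodic orbit. In particular, the topological entropy is $0$ and there are no strange attractors.
\end{theorem}

\begin{proof}
Let $\mu=1/2$ if $m\in(\frac14,1]\cup[4,\infty)$, and let $\mu=1/(2m)$ otherwise. In each case,
\begin{equation}\label{mu}
\mu<\max\{1,1/m\}\,,\qquad|1-\mu|\geq\tfrac12\,,\qquad\mu|1-m\mu|\geq\tfrac1{16}\max\{m,1/m\}\,.
\end{equation}
Define $\|f\|=\sup_{t\leq0}e^{\mu t}|f(t)|$. If $\dot f+pf=g$, with $p\neq\mu$ and $\|f\|<\infty$, variation of constants gives
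\[
\|f\|\leq\mathbf 1_{p<\mu}|f(0)|+\frac{\|g\|}{|p-\mu|}\,.
\]

Let $\mathcal A$ be the global attractor, which is compact and satisfies $|k|\leq\alpha$. Let $(\hat\phi,\hat\gamma,\hat k)$ be the difference of two complete trajectories in $\mathcal A$, lifted so that $|\hat\phi(0)|\leq\pi$. It grows at most linearly, so its norm is finite. From \eqref{pair},
\begin{align*}
\|\hat\phi\|&\leq|\hat\phi(0)|+\|\hat\gamma\|/\mu\,,\\
\|\hat\gamma\|&\leq\mathbf 1_{1/m<\mu}|\hat\gamma(0)|+(\alpha\|\hat\phi\|+\|\hat k\|)/|1-m\mu|\,,\\
\|\hat k\|&\leq\mathbf 1_{1<\mu}|\hat k(0)|+2\alpha\|\hat\phi\|\,.
\end{align*}
By \eqref{mu}, we have $3\alpha/(\mu|1-m\mu|)<1$. All three norms are therefore bounded by a constant times the initial values that appear on the right. At least one of the two indicators vanishes. Hence, on $\mathcal A$, one of the variables $\gamma$ and $k$ is a Lipschitz function of $\phi$ and the other one.

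We extend this function to a Lipschitz function on the cylinder and insert it into the other two equations. This embeds the flow on $\mathcal A$ in a flow on the cylinder, which is homeomorphic to a punctured plane. By the Poincar\'e--Bendixson theorem, recurrent trajectories are equilibria or periodic orbits. Every ergodic invariant measure is then supported on one such orbit, so the variational principle gives entropy $0$. The dense orbit in a strange attractor would be recurrent, and hence an unstable periodic orbit, whose basin has empty interior.
\end{proof}

For $m\geq1$, Theorems \ref{thm:main} and \ref{thm:tame} show that the infimum of those $\alpha$ for which some $\omega$ yields a strange attractor lies between $m/48$ and $2Cm$.

\section{Infinite Multistability in Systems of $N\geq3$ Oscillators}\label{sec:network}

We consider \eqref{network} in terms of phase differences, their derivatives, and coupling strengths. Suppose that $\omega_1-\omega_j=\omega$ for all $j\geq2$. Let $\mathcal M$ be the invariant manifold on which oscillators $2,\ldots,N$ have equal phases and velocities, with $K_{ij}=\alpha$ and $K_{1j}=k$ for $i,j\geq2$. On $\mathcal M$, the variables $\phi=\phi_1-\phi_2$ and $k$ satisfy \eqref{pair} exactly.

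\begin{theorem}\label{thm:network}
Let $\alpha$ belong to the residual set in Theorem \ref{thm:main}. For every $N\geq3$, the system \eqref{network} with $\omega_1-\omega_j=h_m(\alpha)$ for all $j\geq2$ has infinitely many stable periodic orbits. Consequently, for every integer $n$, it has at least $n$ stable periodic orbits for a nonempty open set of frequency vectors in $\mathbb R^N$.
\end{theorem}

\begin{proof}
For $i,j\geq2$, let $\xi=\phi_i-\phi_j$ and $\eta=K_{1i}-K_{1j}$. In the linearization along $\mathcal M$, the quantities $K_{ij}-\alpha$ decay like $e^{-t}$, and
\begin{equation}\label{normal}
m\ddot\xi+\dot\xi+\frac{(N-1)\alpha+k\cos\phi}{N}\,\xi=\frac{\sin\phi}{N}\,\eta\,,\qquad
\dot\eta+\eta=\alpha\xi\sin\phi\,.
\end{equation}
At $P_2$ and $P_4$, set $c=N^{-1}\sin^2\phi\leq1/3$. The characteristic polynomial of \eqref{normal} there is
\[
m\Lambda^3+(m+1)\Lambda^2+\big(1+\alpha(1-c)\big)\Lambda+\alpha(1-2c)\,.
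\]
Its coefficients are positive, and $(m+1)(1+\alpha(1-c))>m\alpha(1-2c)$. By the Routh--Hurwitz criterion, its roots have negative real parts. Solutions of \eqref{normal} therefore decay exponentially, in suitable norms, while the trajectory is in fixed small neighborhoods of the saddles.

A periodic orbit that is close to $\Gamma_\alpha$ takes a bounded time to travel between these neighborhoods. The duration of each stay in them tends to infinity as the orbit approaches $\Gamma_\alpha$. Hence all periodic orbits sufficiently close to $\Gamma_\alpha$ have their normal multipliers inside the unit circle. Theorem \ref{thm:main} supplies infinitely many of them that are also stable within $\mathcal M$. Any finite number of stable periodic orbits persists under small changes of the frequencies.
\end{proof}

In particular, with independent Gaussian frequencies, as in the simulations of \cite{RP}, the number of stable periodic orbits at these values of $\alpha$ exceeds any given bound with positive probability.

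\section{Conclusions}\label{sec:conc}

For every mass, sufficiently strong learning and a suitably tuned frequency difference give the boundary between the two learned signs full dimension. With the learning rate $\beta$ restored, our cycle exists when $\alpha>C(m\beta^2+m^{-2}\beta^{-1})$, at a frequency difference close to $w_*(m\alpha^2\beta^2)^{1/3}$. Both inertia and a finite learning rate are needed, because the transverse system is two-dimensional without either one.

We have not estimated $C$, shown that the connection value $w_*$ is unique, or bounded the sizes of the parameter sets and basins in Theorem \ref{thm:main} from below. A residual set may have measure $0$, and these phenomena may be hard to see in simulations. For $m\geq1$, we determined the order of the smallest $\alpha$ that permits strange attractors. For small $m$, we located it only between constant multiples of $m^{-1}$ and $m^{-2}$. By \eqref{eigen}, any chaos with $\alpha\leq2m^{-2}$ would need a mechanism other than a Shilnikov cycle.

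\appendix

\section{Proof of Proposition \ref{prop:rescale}}\label{app}

We use $\nu$ as the parameter near $\nu_0=\nu(\alpha_0)$. The quantities $\theta$, $\chi$, and $A$ are $C^4$ functions of $\nu$. Define
\[
\chi_0=-\arctan\frac\nu\theta\,,\qquad
\tau_0=\frac{2\pi n+\chi_0-\chi}{\theta}\,,\qquad
\tau_1=\nu\tau_0-\log(A\cos\chi_0)\,.
\]
The difference $\chi+\theta\tau_1-2\pi n\nu$ is a $C^4$ function of $\nu$ that does not depend on $n$. We can therefore choose $\nu_n=\nu_0+O(1/n)$ at which $\chi+\theta\tau_1\equiv\pi/2\pmod{2\pi}$. Set
\[
p=2\pi n(\nu-\nu_n)\,,\qquad z=e^{-\tau_0}y\,.
\]
The limits below are in $C^3$ on a fixed small neighborhood of $(x,y,p)=(0,1,0)$, and we evaluate their coefficients at $\nu_0$. They hold because $G(\epsilon Z)/\epsilon\to DG(0)Z$ as $\epsilon\to0$ and the $p$-derivatives of $\tau_0$, $\nu\tau_0$, and $\nu\tau_1$ converge.

\emph{The two passages.} By \eqref{T}, we have $T(x,z)=(x_1,e^{-\tau_1}y_1)$, where
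\[
x_1\to0\,,\qquad y_1\to f(x,y)=\frac{y^\nu\cos(x+\chi_0-\theta\log y)}{\cos\chi_0}\,.
\]
At $(x,y)=(0,1)$, we have $f=1$, $f_y=0$, $f_{yy}=-(\theta^2+\nu^2)$, and $f_x=\nu/\theta$. On the second passage, $G$ is evaluated at $e^{-\nu\tau_1}$ times a function that converges to $ie^{ip}f^{\nu-i\theta}$.

Let $M$ and $L$ be the values of $e^{-\nu\tau_1}$ and $Ae^{\tau_0-\nu\tau_1}$ at $\nu_n$. Then $M\to0$, and $L\to\infty$ because $\nu_0<1$. In the coordinates $(x,y)$,
\[
T^2=(M\Psi_1,\,L\Psi_2)\,,\qquad \Psi_2\to e^{cp}f^\nu\sin(\theta\log f-p)\,,
\]
where $\Psi_1$ is bounded in $C^3$ and $c$ is a constant. At $(0,1,0)$, the limit of $\Psi_2$ satisfies
\begin{equation}\label{jets}
\Psi_2=\partial_y\Psi_2=0\,,\qquad\partial_y^2\Psi_2=-\theta(\theta^2+\nu^2)\,,\qquad\partial_x\Psi_2=\nu\,,\qquad\partial_p\Psi_2=-1\,.
\end{equation}

\emph{A critical fixed point.} Consider the equations
\[
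x=M\Psi_1\,,\qquad\Psi_2=y/L\,,\qquad\partial_y\Psi_2=0\,.
\]
By \eqref{jets}, their limit has a nondegenerate solution at $(0,1,0)$. For large $n$, they thus have a solution $(x_*,y_*,p_*)\to(0,1,0)$. A star denotes evaluation at this point.

The point lies on a periodic orbit whose period tends to infinity. The divergence of \eqref{pair} is $-1-1/m$, so Liouville's formula gives
\[
(\det DT^2)^*=-ML\,(\partial_y\Psi_1)^*(\partial_x\Psi_2)^*\to0\,.
\]
Because $(\partial_x\Psi_2)^*\to\nu_0\neq0$, it follows that
\[
\eta:=\big(M+ML|(\partial_y\Psi_1)^*|\big)^{1/2}\to0\,.
\]

\emph{Rescaling.} Let $q=-\frac12(\partial_y^2\Psi_2)^*$, which has a positive limit, and define
\[
X=qL(y-y_*)\,,\qquad Y=\frac{L^2}{\eta}(x-x_*)\,,\qquad a=qL^2(\partial_p\Psi_2)^*(p-p_*)\,.
\]
Set $\ell_n=\epsilon_0qL$, where $\epsilon_0>0$ is small and fixed. On $D_n$, we have $|y-y_*|\leq\epsilon_0$ and $x\to0$, so part 1 follows from the formulas for the two passages.

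The rescaled map is $\bar X=qL^2(\Psi_2-\Psi_2^*)$ and $\bar Y=ML^2(\Psi_1-\Psi_1^*)/\eta$. By Taylor's formula,
\[
\bar X=a-X^2+O(\eta+L^{-1})\,,\qquad\bar Y=O(\eta)
\]
on bounded sets. The chain rule and the $C^3$ bounds on $\Psi_1$ and $\Psi_2$ give the same estimates for the derivatives of the remainders up to order $3$. This proves part 2.

For $1\leq|X|\leq\ell_n$ and $|Y|\leq|X|$, we first replace $(x,p)$ by $(x_*,p_*)$ and then expand in $y$. This gives
\[
\bar X=-X^2\big(1+O(\epsilon_0)\big)+O(1+\eta|X|)\,,\qquad\bar Y=O(\eta X^2)\,,
\]
with constants that do not depend on $n$ or $\epsilon_0$. We choose $\epsilon_0$ small, then $R$ large, and then $n$ large to obtain the inequalities in part 3. Finally, if $X=-\ell_n$, the image point has
\[
y=y_*+\frac{\bar X}{qL}<y_*-\tfrac12\epsilon_0^2qL<0
\]
for large $n$, so it has $z<0$. \qed

\end{document}
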